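\documentclass[onecolumn,amsmath,amssymb,pre]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ub}{\bar u}

\begin{document}

\title{Branching processes under arbitrary stationary drive: a sharp universality criterion and the complete set of size and duration exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neuronal avalanches unfold on a background of rhythms and slow fluctuations, which can be modelled by a binary branching process with a time-dependent extinction rate. We treat every stationary ergodic rate with finite mean, without mixing or smallness assumptions, and study the avalanche statistics averaged over this drive. At criticality, we determine the tail of the avalanche size up to absolute constants by a variational formula. Universality is decided by one number $K\in[1,\infty]$, the long-time ratio of the arithmetic to the harmonic time average of the first moment. The size tail is of order $s^{-1/2}$ if and only if $K$ is finite, and long avalanches then have the scaling limit of the undriven process, multiplied by $K$. We also find all pairs $(\tau,\alpha)$ of size and duration exponents that critical or subcritical drives can produce. At criticality they form the two segments $\alpha=2$, $1\le\tau\le3/2$ and $\tau=1$, $1\le\alpha\le2$. Up to constants, the size formula and the restriction to these segments extend to critical finite networks with uniformly positive connection and branching rates and bounded rates and second moments.
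\end{abstract}

\maketitle

\section{Introduction}

Recordings from the cortex show bursts of activity, called neuronal avalanches, whose sizes and durations are broadly distributed \cite{BeggsPlenz}. They are usually compared to a critical branching process. That process has size exponent $\tau=3/2$, duration exponent $\alpha=2$ and a parabolic mean temporal profile, whatever its offspring distribution of finite variance \cite{Harris,GarciaMillan}.

The excitability of the cortex is not constant, and $\gamma$-oscillations leave visible marks on avalanche profiles \cite{Miller}. Pausch, Garcia-Millan and Pruessner \cite{Pausch} modelled this by a sinusoidal extinction rate. They found that the oscillation shifts the moments but not the critical point, and their simulations indicate that the parabola returns after averaging over durations. They asked whether other variations of the rate, in particular random ones, behave similarly.

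For a general stationary ergodic environment, the critical point has long been known \cite{AthreyaKarlin,Tanny}, and there are survival estimates for a fixed realisation of the environment \cite{Kersting}. Tails averaged over the environment are what a long recording measures. They have been found for special classes. For independent environments with a random mean offspring number whose logarithm has finite variance, the duration tail is $t^{-1/2}$ under moment conditions \cite{AGKV,KerstingVatutin}. For geometric offspring, Afanasyev obtained the size tail $1/\log s$ in that setting. Aurzada, Devulder, Guillotin-Plantard and P\`ene \cite{ADGP} review this and treat Gaussian environments with regularly varying correlations. If the mean offspring number is exactly one in every generation, the classical scaling limit survives \cite{CKM}. We are not aware of an earlier determination of the size tail that covers all stationary ergodic environments.

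In physics, a generalised Harris criterion predicts that a drive changes the mean-field behaviour when its time integral wanders like a positive power of time \cite{VojtaDickman,Aperiodic,VojtaHoyos}. It leaves the marginal case undecided. Related questions have been studied for one-dimensional random walks. A bounded stationary potential gives ordinary diffusion \cite{LifsonJackson,DolgopyatGoldsheid}, whereas barriers \cite{Alexander}, logarithmic correlations \cite{Castillo} and Liouville frequencies \cite{DFS} give anomalous behaviour.

Which drives preserve the universal avalanche statistics? What replaces these statistics otherwise? Can a drive produce any exponents at all?

We answer these questions for all critical stationary ergodic drives of the model in Sec.~\ref{Sec:Model}, and the last one for subcritical drives as well. We determine the size tail up to constants, Sec.~\ref{Sec:Tail}, and give a necessary and sufficient condition for the mean-field size law, Sec.~\ref{Sec:Criterion}. We then turn to the survival probability, Sec.~\ref{Sec:Survival}, the avalanche shape, Sec.~\ref{Sec:Shape}, the set of possible exponents, Sec.~\ref{Sec:Exponents}, and finite networks, Sec.~\ref{Sec:Networks}. Experiments are considered in Sec.~\ref{Sec:Experiments}, and Sec.~\ref{Sec:Conclusion} contains a discussion. All proofs are in the appendices.

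\section{Model}\label{Sec:Model}

Each particle independently splits into two with rate $1$, which fixes the unit of time, and goes extinct with rate
\begin{equation}
\epsilon(t)=1+r(t)\ge0 .
\end{equation}
The time-dependent mass $r$ is the \emph{drive}. We assume only that it is stationary and ergodic with $\E|r|<\infty$. Formally, $r(t,\omega)=r(0,\vartheta_t\omega)$ for a measurable, ergodic, probability-preserving flow $(\vartheta_t)_{t\in\mathbb R}$. The drive is \emph{critical} if $\bar r=\E[r]=0$ and \emph{subcritical} if $\bar r>0$. The critical model of \cite{Pausch}, seeded at a uniformly random phase $\varphi$, is $r(t)=-a\sin(\nu t+\varphi)$.

An avalanche starts from $N(0)=1$ particle. Its duration and size are
\begin{equation}
T=\inf\{t:N(t)=0\},\qquad S=\int_0^\infty N(t)\,\dd t .
\end{equation}
We write $\PP_\omega$ and $\E_\omega$ when the drive is fixed, and $\PP$ and $\E$ when it is averaged over as well. The first moment is
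\begin{equation}
m(t)=\E_\omega[N(t)]=e^{-X(t)},\qquad X(t)=\int_0^t r(z)\,\dd z .
\end{equation}
The drive has \emph{size exponent} $\tau$, respectively \emph{duration exponent} $\alpha$, if
\begin{equation}
\PP(S>s)=s^{1-\tau+o(1)},\qquad \PP(T>t)=t^{1-\alpha+o(1)},\qquad \tau,\alpha\in[1,\infty).
\end{equation}
Thus $\tau=1$ describes a tail that is heavier than every power law. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants.

A \emph{potential} is a stationary process $V(t)=V(0)\circ\vartheta_t$ with absolutely continuous paths and $\E|V'|<\infty$. We set
\begin{equation}
\kappa(V)=\E[e^{V}]\,\E[e^{-V}]\in[1,\infty].
\end{equation}

\section{Avalanche Size}

\subsection{Size Distribution for an Arbitrary Drive}\label{Sec:Tail}

The size tail measures how well the drive can be approximated by the derivative of a potential. Define
\begin{equation}\label{eq:Phi}
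\Phi(s)=\inf_V\left\{\E|r-V'|+\sqrt{\kappa(V)/s}\right\},
\end{equation}
where the infimum is over all potentials.

\begin{theorem}\label{thm:size}
For every critical drive and every $s\ge1$,
\begin{equation}
\frac{\Phi(s)}{256}\le\PP(S>s)\le4\,\Phi(s).
\end{equation}
\end{theorem}

The constants do not depend on the drive, and the tail need not be a power law. Since $\sqrt s\,\Phi(s)$ is nondecreasing and at least $1$, no critical drive makes the tail decay faster than $s^{-1/2}$. This holds over every range of sizes:
\begin{equation}
\PP(S>Ms)\ge2^{-10}M^{-1/2}\,\PP(S>s)\qquad\text{for all }M,s\ge1 .
\end{equation}
The proof is in App.~\ref{App:Variational}.

\subsection{Criterion for Universality}\label{Sec:Criterion}

It was observed in \cite{Pausch} that an oscillation of mean zero shifts the time average of the first moment. A version of this shift that does not depend on the initial phase is the ratio of the arithmetic to the harmonic average,
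\begin{equation}
K_t=\left(\frac1t\int_0^t m(z)\,\dd z\right)\left(\frac1t\int_0^t\frac{\dd z}{m(z)}\right)\ge1 .
\end{equation}

\begin{theorem}\label{thm:K}
For every critical drive, $K_t$ converges in probability to a constant $K\in[1,\infty]$. If $r=V'$ for a potential $V$, then $K=\kappa(V)$. If there is no such potential, then $K=\infty$. In all cases,
\begin{equation}\label{eq:sizelaw}
\lim_{s\to\infty}\sqrt{\pi s}\;\PP(S>s)=\sqrt K .
\end{equation}
\end{theorem}

Hence the size tail is of order $s^{-1/2}$ if and only if the drive is the derivative of a stationary process $V$ with $\E[e^{|V|}]<\infty$. A bound $\PP(S>s)\le Cs^{-1/2}$ along a single sequence $s\to\infty$ already forces this structure. The proof is in Apps.~\ref{App:K} and \ref{App:Amplitude}.

\subsection{Rhythms and Noise}

\begin{corollary}\label{cor:rhythms}
(a) If a square-integrable critical drive has spectral measure $\Sigma$ and $K<\infty$, then $\int\nu^{-2}\,\Sigma(\dd\nu)<\infty$.

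(b) Let $r(t)=-\sum_k a_k\sin(\nu_kt+\varphi_k)$, with $\sum_k|a_k|\le1$, rationally independent frequencies $\nu_k>0$ and independent uniform phases. Then
\begin{equation}
K=\prod_k I_0(a_k/\nu_k)^2,
\end{equation}
where $I_0$ is the modified Bessel function. This is finite if and only if $\sum_k(a_k/\nu_k)^2<\infty$.
\end{corollary}

By (b), the single rhythm of \cite{Pausch} only multiplies the asymptotic size tail by $I_0(a/\nu)$. By (a), a critical drive whose spectral density is bounded below near zero frequency has $K=\infty$, however weak it is. The converse of (a) is false. The drives with exponentially distributed pulses in App.~\ref{App:Pulses} have $\sup_t\E[X(t)^2]<\infty$, yet they produce every $\tau\in(1,3/2]$.

\section{Further Observables}

\subsection{Survival Probability}\label{Sec:Survival}

Durations are more rigid than sizes. Let
\begin{equation}
F(t)=\E[\min(T,t)]=\int_0^t\PP(T>z)\,\dd z .
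\end{equation}

\begin{theorem}\label{thm:survival}
Let the drive be critical.

(a) $\PP(T>t)\ge\dfrac{2}{5(1+t)}$ for all $t\ge0$.

(b) If the drive has a size exponent $\tau>1$, then $\PP(T>t)=O(t^{-1}\log t)$, so that $\alpha$ exists and equals $2$. Moreover,
\begin{equation}\label{eq:amplitude}
1\le\liminf_{t\to\infty}\frac{F(t)}{\log t}\le\limsup_{t\to\infty}\frac{F(t)}{\log t}\le\frac{2-\tau}{\tau-1}.
\end{equation}
For every $\tau\in(1,3/2]$, some drive with this exponent has $F(t)/\log t\to(2-\tau)/(\tau-1)$.

(c) If $K<\infty$, then $t\,\PP(T>t)\to1$.
\end{theorem}

Equation~\eqref{eq:amplitude} links an amplitude to an exponent. If $\PP(T>t)\sim c/t$ at criticality and $\tau$ exists, then $c\ge1$ and $\tau\le1+1/(1+c)$. The proof is in Apps.~\ref{App:Survival} and \ref{App:Pulses}.

\subsection{Avalanche Shape}\label{Sec:Shape}

We record the rescaled profile as the measure $\mu_t(\dd x)=t^{-1}N(tx)\,\dd x$, whose total mass is $S/t^2$. Finite measures carry the weak topology. Let $B_y$ be a standard four-dimensional Brownian bridge from $0$ to $0$ on $[0,y]$, extended by zero.

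\begin{theorem}\label{thm:shape}
Let the drive be critical.

(a) If $K<\infty$, then, conditionally on $T>t$, the pair $(T/t,\mu_t)$ converges in distribution to $\big(\zeta,\tfrac K2|B_\zeta(x)|^2\dd x\big)$, where $\PP(\zeta>y)=1/y$ for $y\ge1$.

(b) If $r=V'$ with $\E[e^{2|V|}]<\infty$, then for every $y>1$ and every continuous $g$ on $[0,1]$,
\begin{equation}
\lim_{t\to\infty}\E\left[\int_0^1g(x)\frac{N(xT)}{T}\,\dd x\;\middle|\;t<T\le yt\right]=2K\int_0^1g(x)\,x(1-x)\,\dd x .
\end{equation}

(c) If $K=\infty$, then $\PP(S\le Mt^2\mid T>t)\to0$ for every $M$.
\end{theorem}

The undriven process is the case $K=1$. On the mean-field scale, a drive can therefore do only two things to a long avalanche: multiply it by a constant, or make it diverge. Part (b) gives the parabola as a weak limit, after averaging over the drive and over a bin of durations. It applies to all rhythms in Corollary~\ref{cor:rhythms}(b) with $K<\infty$. The proof is in App.~\ref{App:Shape}.

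\subsection{All Possible Exponents}\label{Sec:Exponents}

\begin{theorem}\label{thm:exponents}
A pair $(\tau,\alpha)\in[1,\infty)^2$ is the pair of exponents of some critical or subcritical drive if and only if
\begin{equation}\label{eq:region}
\alpha-1\ge2(\tau-1)\qquad\text{and}\qquad(\tau=1\ \text{ or }\ \alpha\ge2).
\end{equation}
It is the pair of exponents of some critical drive if and only if, in addition, $\alpha\le2$. Equivalently, it lies in
\begin{equation}\label{eq:L}
\{\alpha=2,\ 1\le\tau\le3/2\}\ \cup\ \{\tau=1,\ 1\le\alpha\le2\}.
\end{equation}
In both statements, drives with values in $\{-1,0,1\}$ suffice.
\end{theorem}

At criticality, the duration exponent cannot move until the power law of the sizes has disappeared. Necessity is proved in App.~\ref{App:Necessity}, and the drives are constructed in App.~\ref{App:Constructions}.

\subsection{Networks and General Offspring Distributions}\label{Sec:Networks}

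Now let particles have types $i=1,\dots,d$, which may represent populations of neurons. A particle of type $i$ is replaced with rate $w_{ik}(t)$ by the offspring vector $k\in\mathbb N_0^d$. Write $|k|=\sum_jk_j$. We assume that the rates are jointly stationary and ergodic, and that there are constants $0<c_0<C_0$ such that at all times:
\begin{itemize}
\item[(N1)] $\sum_kw_{ik}(1+|k|^2)\le C_0$ for every $i$;
\item[(N2)] $\sum_{k:k_j\ge1}w_{ik}\ge c_0$ for every edge $i\to j$ of a fixed strongly connected graph on the types;
\item[(N3)] $\sum_i\sum_{k:|k|\ge2}w_{ik}\ge c_0$.
\end{itemize}
The mean dynamics has generator $G_{ij}=\sum_kw_{ik}(k_j-\delta_{ij})$. There is a stationary probability row vector $p(t)$, the mean composition of a population seeded in the distant past, with
\begin{equation}\label{eq:p}
p'=pG+rp,\qquad r=-pG\mathbf 1 .
\end{equation}
This defines a bounded \emph{effective drive} $r$. We choose the unit of time so that $|r|\le1$. The network is critical if $\E[r]=0$, which means that the mean population has exponential growth rate zero.

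\begin{theorem}\label{thm:network}
Consider a critical network that satisfies (N1)--(N3), seeded with any type. For $s,t\ge1$, we have $\PP(S>s)\asymp\Phi(s)$, where $\Phi$ is computed from the effective drive, and $\PP(T>t)$ is within constant factors of its value for the binary process with that drive. In particular, $\PP(S>s)\asymp s^{-1/2}$ if and only if the effective drive has $K<\infty$, and the exponents, when they exist, lie in the set \eqref{eq:L}.
\end{theorem}

Here the constants depend on the network. The proof is in App.~\ref{App:Networks}.

\subsection{Comparison to Experiments}\label{Sec:Experiments}

Values of $(\alpha-1)/(\tau-1)$ near $1.3$ have been reported for cortical activity \cite{Friedman,Fontenele}. By Theorem~\ref{thm:exponents}, this ratio is at least $2$ for every critical or subcritical drive with $\tau>1$. By Theorem~\ref{thm:network}, the same holds for the critical networks considered here. If the reported values reflect asymptotic exponents, then no external rhythm or noise explains them within these models. Another ingredient is required, such as interactions or the effects of subsampling and binning \cite{Carvalho}.

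\section{Discussion and Conclusion}\label{Sec:Conclusion}

From the viewpoint of stochastic processes, the main point is that the averaged size tail can be found without any description of the correlations of the environment. The Laplace transform of the size, as a function of the seeding time, is a stationary process. Its logarithm is a near-optimal potential in Eq.~\eqref{eq:Phi}, and the same process controls the duration.

Several ingredients are classical. Stationary Riccati equations and their sum rules are standard for one-dimensional disordered systems \cite{Bouchaud}. Writing a survival probability as the derivative of an expected logarithm follows Molchan \cite{Molchan}. The sufficiency of $K<\infty$ is a homogenisation statement, and $\kappa(V)$ is the Lifson--Jackson constant \cite{LifsonJackson}. The contributions of this paper are the formula for all critical drives, the necessity of $K<\infty$, the bound \eqref{eq:amplitude} and the classification of exponents.

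For neuronal avalanches, the results separate two kinds of background activity. Finitely many sinusoidal rhythms are compatible with mean-field scaling at any admissible amplitude. Noise with a spectral density bounded below near zero frequency is not, at any amplitude. The drive is external throughout, and our results do not cover rates that respond to the avalanche. We have also not determined whether the moment condition in Theorem~\ref{thm:shape}(b) is optimal, nor the exact amplitudes for networks.

\appendix

\section{The Stationary Riccati Equation}\label{App:Riccati}

We use Kendall's solution of the birth--death process \cite{Kendall}. With
\begin{equation}\label{eq:Z}
Z(t)=e^{X(t)}+\int_0^te^{X}\dd z=1+\int_0^t\epsilon\,e^{X}\dd z ,
\end{equation}
it states that $\PP_\omega(T>t)=1/Z(t)$ and that, given $T>t$, the number $N(t)$ is geometric on $\{1,2,\dots\}$ with mean $Z(t)e^{-X(t)}$.

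An avalanche seeded at time $a<t$ is therefore alive at time $t$ with probability $-\partial_a\log\big(e^{X(t)}+\int_a^te^X\big)$. The expectation of this quantity is $\PP(T>t-a)$. Integrating over $a\in[0,t]$ gives
\begin{equation}\label{eq:F}
F(t)=\E[\log Z(t)]-\bar r\,t .
\end{equation}

We also use the following fact. If $Y$ is a stationary process with absolutely continuous paths and $\E|Y'|<\infty$, then $\E[Y']=0$. Indeed, $(Y(t)-Y(0))/t$ tends to $0$ in probability by stationarity and to $\E[Y']$ by the ergodic theorem. Applied to $\max(Y,0)$, this gives $\E[Y';Y>0]=0$.

Fix $\lambda>0$. Let $u(t)\in(0,1]$ be the value of $\E_\omega[1-e^{-\lambda S}]$ for an avalanche seeded at time $t$. This process is stationary, with mean
\begin{equation}
\ub=\ub(\lambda)=\E[1-e^{-\lambda S}].
\end{equation}
Conditioning on the first event gives
\begin{equation}
1-u(t)=\int_t^\infty e^{-\int_t^z(\lambda+1+\epsilon)}\big[\epsilon(z)+(1-u(z))^2\big]\dd z .
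\end{equation}
Hence $u$ is absolutely continuous and
\begin{equation}\label{eq:Riccati}
-u'=\lambda(1-u)-ru-u^2 .
\end{equation}
By the same argument, $1-\E_\omega[e^{-\lambda S};\text{extinct by time }b]$, as a function of the seeding time, solves Eq.~\eqref{eq:Riccati} with value $1$ at $b$. The argument also allows $\lambda$ to depend on time.

Put $I(t)=\int_0^tu$ and $J(t)=\int_0^t\lambda/u$. Dividing Eq.~\eqref{eq:Riccati} by $u$ and integrating yields
\begin{equation}\label{eq:X}
X(t)=\log\frac{u(t)}{u(0)}+J(t)-\lambda t-I(t).
\end{equation}

\begin{lemma}\label{lem:main}
For every drive and all $\lambda,t>0$,
\begin{align}
\lambda\,\E[1/u]&=\lambda+\bar r+\ub,\label{eq:sumrule}\\
F(t)&\le t\ub+\log\Big(1+\frac{\bar r+\ub}{\lambda}\Big),\label{eq:master}\\
\E_\omega[e^{-\lambda S};T>t]&\le\frac{4}{\lambda t^2}\,e^{-t\sqrt\lambda},\label{eq:thin}\\
t\,\E[e^{-S/t^2};T>2t]&\le16\,e^{1/(2t)}\,\E[1/K_{t/2}].\label{eq:fat}
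\end{align}
\end{lemma}

Inequality \eqref{eq:thin} is a relative of the Carne--Varopoulos bound \cite{Carne} and of universal height bounds for Galton--Watson trees \cite{AddarioBerry}.

\begin{proof}
Divide Eq.~\eqref{eq:X} by $t$ and let $t\to\infty$. The logarithmic term vanishes in probability. The ergodic theorem, which applies to the positive function $1/u$ even if its mean is infinite, gives Eq.~\eqref{eq:sumrule}.

Since $u\le1$, the function $J(t)-\lambda t$ is nondecreasing. Equation~\eqref{eq:X} then gives
\begin{equation}
Z(t)\le\frac{e^{J(t)-\lambda t}}{u(0)}\Big(e^{-I(t)}+\int_0^tu\,e^{-I}\dd z\Big)=\frac{e^{J(t)-\lambda t}}{u(0)} .
\end{equation}
Insert this in Eq.~\eqref{eq:F}, and use Eq.~\eqref{eq:sumrule} and $\E[\log(1/u)]\le\log\E[1/u]$. This proves Eq.~\eqref{eq:master}.

For an avalanche seeded at $a\le t$, let $\delta(a)=\E_\omega[e^{-\lambda S};\text{alive at time }t]$. Both $u$ and $u+\delta$ solve Eq.~\eqref{eq:Riccati}, so $\delta'=(\lambda+r+2u)\delta+\delta^2$. By Eq.~\eqref{eq:X}, the function $D=u\,e^{I+J}$ satisfies $D'=(\lambda+r+2u)D$. Unless $\delta$ vanishes identically, it follows that $(D/\delta)'=-D$. In either case,
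\begin{equation}\label{eq:delta}
\delta(a)\le\frac{D(a)}{\int_a^tD\,\dd z}.
\end{equation}
Let $L=t/2$. Since $I'J'=\lambda$, the Cauchy--Schwarz inequality gives
\begin{equation}
\lambda L^2\le\int_L^tI'e^{J}\dd z\int_L^tJ'e^{-J}\dd z\le e^{-J(L)}\int_L^tI'e^J\dd z ,
\end{equation}
and therefore
\begin{equation}\label{eq:D}
\int_0^tD\,\dd z\ge\lambda L^2e^{I(L)+J(L)} .
\end{equation}
Now $D(0)\le1$ and $I'+J'\ge2\sqrt\lambda$, so Eq.~\eqref{eq:delta} at $a=0$ proves Eq.~\eqref{eq:thin}.

Next, integrate Eq.~\eqref{eq:delta} over $a\in[-t,0]$. On this interval $J\le0$, so $\int_{-t}^0D\le\int_{-t}^0I'e^I\le1$. Thus
\begin{equation}\label{eq:intdelta}
\int_{-t}^0\delta(a)\,\dd a\le\log\Big(1+\frac{1}{\int_0^tD}\Big)\le\frac{e^{-I(L)-J(L)}}{\lambda L^2}.
\end{equation}
The left-hand side has expectation at least $t\,\E[e^{-\lambda S};T>2t]$. Equation~\eqref{eq:X} also gives
\begin{equation}
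\int_0^Le^X\dd z\le\frac{e^{J(L)}}{u(0)},\qquad\lambda\int_0^Le^{-X}\dd z\le u(0)\,e^{I(L)+\lambda L}.
\end{equation}
The product of these bounds is $\lambda L^2K_L\le e^{I(L)+J(L)+\lambda L}$. Inserting it in Eq.~\eqref{eq:intdelta} with $\lambda=1/t^2$ proves Eq.~\eqref{eq:fat}.
\end{proof}

\section{Derivation of the Size Distribution}

In this appendix the drive is critical.

\subsection{Variational formula}\label{App:Variational}

We first show that
\begin{equation}\label{eq:Laplace}
\tfrac14\Phi(1/\lambda)\le\ub(\lambda)\le2\,\Phi(1/\lambda)\qquad\text{for }0<\lambda\le1 .
\end{equation}

For the lower bound, take $V=\log u$. By Eq.~\eqref{eq:Riccati}, $r-V'=\lambda(1-u)/u-u$. Both terms are nonnegative and have mean $\ub$, by Eq.~\eqref{eq:sumrule}. Thus $V$ is a potential, and
\begin{equation}\label{eq:test}
\E|r-V'|\le2\ub,\qquad\lambda\,\kappa(V)=\ub(\lambda+\ub).
\end{equation}
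Since $\kappa(V)\ge1$ and $\lambda\le1$, the second identity forces
\begin{equation}\label{eq:lambda}
\lambda\le2\ub .
\end{equation}
Hence $\lambda\kappa(V)\le3\ub^2$ and $\Phi(1/\lambda)\le(2+\sqrt3)\ub\le4\ub$.

For the upper bound, let $V$ be any potential with $\kappa(V)<\infty$. Add a constant to $V$ so that $\E[e^V]=\lambda\E[e^{-V}]=\sqrt{\lambda\kappa(V)}$. The stationary process $Y=\log u-V$ has the integrable derivative $Y'=u-\lambda(1-u)/u+r-V'$. From $\E[Y';Y>0]=0$ we obtain
\begin{equation}
\E[u;u>e^V]=\E\Big[\lambda\frac{1-u}{u}+V'-r;\ u>e^V\Big]\le\lambda\E[e^{-V}]+\E|r-V'| .
\end{equation}
Adding $\E[u;u\le e^V]\le\E[e^V]$ gives $\ub\le\E|r-V'|+2\sqrt{\lambda\kappa(V)}$. This proves Eq.~\eqref{eq:Laplace}.

We now pass to the tail, using $\min(x,1)\le2(1-e^{-x})$. First, $\PP(S>s)\le2\ub(1/s)\le4\Phi(s)$. Second, for $M\ge1$,
\begin{equation}\label{eq:tail}
\ub\Big(\frac1{Ms}\Big)\le\PP(S>s)+\frac1M\E[\min(S/s,1)]\le\PP(S>s)+\frac2M\,\ub(1/s).
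\end{equation}
Since $\Phi(Ms)\ge\Phi(s)/\sqrt M$, this gives $\PP(S>s)\ge\big(\frac{1}{4\sqrt M}-\frac4M\big)\Phi(s)$. The choice $M=1024$ proves Theorem~\ref{thm:size}.

\subsection{Existence of $K$}\label{App:K}

If $r=V'$, then $K_t$ is the product of the time averages of $e^V$ and $e^{-V}$. It converges almost surely to $\kappa(V)$, whether this is finite or not. It remains to construct $V$ when $K_t$ does not tend to infinity in probability. The argument is an averaging proof of the kind used for tight cocycles \cite{Schmidt}.

Suppose that $t_n\to\infty$ and that the events $E_n=\{K_{t_n}\le C\}$ have probability at least $\eta>0$. Let $c_n=\log\big(t_n^{-1}\int_0^{t_n}e^X\big)$ and $g_n(z)=1_{E_n}(X(z)-c_n)$. Since $x^2\le e^x+e^{-x}$, we have $t_n^{-1}\int_0^{t_n}g_n^2\,\dd z\le1+C$. Define
\begin{equation}
V_n(\omega)=\frac1{t_n}\int_0^{t_n}g_n(z,\vartheta_{-z}\omega)\,\dd z,\qquad\rho_n(\omega)=\frac1{t_n}\int_0^{t_n}1_{E_n}(\vartheta_{-z}\omega)\,\dd z .
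\end{equation}
Then $\E[V_n^2]\le1+C$, $0\le\rho_n\le1$ and $\E[\rho_n]\ge\eta$. Fix $h>0$. We have
\begin{equation}
g_n(z+h,\vartheta_{-z}\omega)-g_n(z,\vartheta_{-z}\omega)=1_{E_n}(\vartheta_{-z}\omega)\,X(h,\omega).
\end{equation}
Integrate over $z\in[0,t_n-h]$ and bound the remaining intervals of length $h$ by Cauchy--Schwarz. This gives
\begin{equation}
\E\big|V_n\circ\vartheta_h-V_n-\rho_nX(h)\big|\le2\sqrt{\frac{h(1+C)}{t_n}}+\frac{h}{t_n}\E|X(h)|\longrightarrow0 .
\end{equation}
Along a subsequence, $V_n$ converges weakly in $L^2$ to some $V_*$, and $\rho_n$ converges weak-$*$ in $L^\infty$ to some $\rho$. Since $|\rho_n\circ\vartheta_h-\rho_n|\le2h/t_n$, ergodicity makes $\rho$ a constant, and $\rho\ge\eta$. Thus $V_*\circ\vartheta_h-V_*=\rho X(h)$ almost surely for each $h$. The process $V(t)=V_*/\rho+X(t)$ is then a potential with derivative $r$.

\subsection{Exact amplitude}\label{App:Amplitude}

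We show that $\ub(\lambda)^2/\lambda\to K$ as $\lambda\to0$.

For the upper bound we may assume $K<\infty$. Write $r=V'$ with $\E[e^V]=1$ and $\E[e^{-V}]=K$. By Eq.~\eqref{eq:Riccati},
\begin{equation}
-(ue^{-V})'=\lambda(1-u)e^{-V}-u^2e^{-V}.
\end{equation}
The right-hand side is integrable, so its mean is zero and $\E[u^2e^{-V}]\le\lambda K$. By Cauchy--Schwarz, for any event $E$,
\begin{equation}\label{eq:UI}
\E[u;E]^2\le\lambda K\,\E[e^V;E].
\end{equation}
In particular, $\ub^2\le\lambda K$, and the variables $u(0)/\sqrt\lambda$ are uniformly integrable.

For the lower bound, suppose that $\ub(\lambda_n)^2/\lambda_n\to\ell<\infty$ along some sequence $\lambda_n\to0$. Put $V_n=\log(u(0)/\ub)$ at $\lambda=\lambda_n$. By Eq.~\eqref{eq:test},
\begin{equation}
\E[e^{V_n}]=1,\qquad\E[e^{-V_n}]\to\ell,\qquad\E|V_n\circ\vartheta_h-V_n-X(h)|\le2h\,\ub(\lambda_n)\to0 .
\end{equation}
The sequence $V_n$ is bounded in $L^2$. A weak limit point $V$ satisfies $V\circ\vartheta_h-V=X(h)$, so it defines a potential with derivative $r$. The functionals $\E[e^{\pm V}]$ are convex and, by Fatou's lemma, lower semicontinuous on $L^2$. They are therefore weakly lower semicontinuous, and $K=\kappa(V)\le\ell$.

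Karamata's Tauberian theorem states that $\ub(\lambda)\sim c\sqrt\lambda$ with $0<c<\infty$ is equivalent to $\PP(S>s)\sim c/\sqrt{\pi s}$ \cite{BGT}. This gives Eq.~\eqref{eq:sizelaw} for $K<\infty$. For $K=\infty$, use $\PP(S>s)\ge\ub(1/s)/512$, which follows from Theorem~\ref{thm:size} and Eq.~\eqref{eq:Laplace}. Theorem~\ref{thm:K} is proved.

\subsection{Rhythms and noise}

If $K<\infty$, then $V\in L^2$, and
\begin{equation}
\int\frac{2(1-\cos\nu t)}{\nu^2}\,\Sigma(\dd\nu)=\E[X(t)^2]\le4\E[V^2].
\end{equation}
Averaging over $t\in[0,L]$ and applying Fatou's lemma as $L\to\infty$ proves Corollary~\ref{cor:rhythms}(a).

In (b), rational independence makes the drive ergodic. If $\sum_k(a_k/\nu_k)^2=\infty$, then $K=\infty$ by (a), and the product diverges because $I_0(x)\ge1+x^2/4$. Otherwise, $V(t)=\sum_k(a_k/\nu_k)\cos(\nu_kt+\varphi_k)$ converges in $L^2$ and defines a potential with derivative $r$. Independence and the bound $I_0(x)\le e^{x^2/4}$ give $\E[e^{\beta V}]=\prod_kI_0(\beta a_k/\nu_k)<\infty$ for all real $\beta$.

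\section{Further Observables}

\subsection{Survival probability}\label{App:Survival}

We prove Theorem~\ref{thm:survival}, except for the sharpness of Eq.~\eqref{eq:amplitude}, which is in App.~\ref{App:Pulses}.

(a) Write $W(a,b)=\int_a^be^X\dd z$. Then
\begin{equation}
\int_{-L}^0\frac{e^{X(a)}}{W(a,L)}\,\dd a=\log\Big(1+\frac{W(-L,0)}{W(0,L)}\Big).
\end{equation}
By stationarity and $\bar r=0$, the variables $\log W(-L,0)$ and $\log W(0,L)$ have the same finite mean. Since $\log(1+e^x)$ is convex, the right-hand side has mean at least $\log2$. The integrand on the left has mean $\E[1/W(0,L-a)]\le\E[1/W(0,L)]$. Hence $\E[1/W(0,L)]\ge(\log2)/L$.

Since $r\ge-1$, we have $W(t,t+1)\ge(1-e^{-1})e^{X(t)}$, and so $W(0,t+1)\ge(1-e^{-1})Z(t)$. Therefore $\PP(T>t)\ge(1-e^{-1})(\log2)/(1+t)$. The constant exceeds $2/5$.

(b) Put $a=\tau-1$. By Theorem~\ref{thm:size} and Eq.~\eqref{eq:Laplace}, $a\le1/2$ and $\ub(\lambda)=\lambda^{a+o(1)}$. Take $\lambda=t^{-1/a-\eta}$ in Eq.~\eqref{eq:master}. Then $t\ub\to0$, and
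\begin{equation}
F(t)\le\big((1-a)(1/a+\eta)+o(1)\big)\log t .
\end{equation}
Letting $\eta\to0$ gives the upper bound in Eq.~\eqref{eq:amplitude}. Jensen's inequality gives $F(t)\ge\E[\log W(0,t)]\ge\log t$. Finally, $\PP(T>t)\le F(t)/t$.

(c) Let $r=V'$ with $\E[e^V]=1$. Then $Z(t)=t\,e^{-V(0)}R_t$, where
\begin{equation}
R_t=\frac1t\Big(e^{V(t)}+\int_0^te^V\dd z\Big)\longrightarrow1\quad\text{in }L^1 .
\end{equation}
The bounds $t^{-1}\int_0^tV\le\log R_t\le R_t$ show that $\log R_t$ is uniformly integrable for $t\ge1$. By Eq.~\eqref{eq:F}, $F(t)-\log t\to-\E[V]$. Thus $F(yt)-F(t)\to\log y$ for every $y>1$. Since
\begin{equation}
(y-1)\,t\,\PP(T>yt)\le F(yt)-F(t)\le(y-1)\,t\,\PP(T>t),
\end{equation}
letting $t\to\infty$ and then $y\downarrow1$ gives $t\,\PP(T>t)\to1$.

The variables $t\,\PP_\omega(T>t)=e^{V(0)}/R_t$ converge in probability to $e^{V(0)}$, and their means converge to its mean. By Scheff\'e's lemma,
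\begin{equation}\label{eq:L1}
t\,\PP_\omega(T>t)\longrightarrow e^{V(0)}\quad\text{in }L^1 .
\end{equation}

\subsection{Avalanche shape}\label{App:Shape}

We prove Theorem~\ref{thm:shape}.

(a) Keep the normalisation $\E[e^V]=1$, $\E[e^{-V}]=K$. Fix $y>0$ and a bounded continuous $f\ge0$, and write $\mu_t(f)=\int f\,\dd\mu_t$. Let $U(z)$ solve Eq.~\eqref{eq:Riccati} with $\lambda$ replaced by $f(z/t)/t^2$ and with $U(ty)=1$. Then
\begin{equation}
U(0)=1-\E_\omega[e^{-\mu_t(f)};T\le ty].
\end{equation}
Direct differentiation shows that $t\,e^{-V(tx)}U(tx)=g(x)/k(x)$, where $g$ and $k$ are the positive solutions on $[0,y]$ of
\begin{equation}
-g'=f(x)e^{-V(tx)}k-\frac{f(x)}{t}\,g,\qquad-k'=e^{V(tx)}g,\qquad g(y)=1,\quad k(y)=\frac{e^{V(ty)}}{t}.
\end{equation}
By the ergodic theorem, almost surely the coefficients are bounded in $L^1[0,y]$ and their primitives converge uniformly. Each iterated integral in the series for the fundamental matrix then converges, and the series is dominated by an exponential series. Also, $k(y)\to0$ in probability. Hence $(g,k)$ converges in probability to the solution of
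\begin{equation}
-g'=Kfk,\qquad-k'=g,\qquad g(y)=1,\quad k(y)=0 .
\end{equation}
Let $k_1$ and $k_2$ solve $k''=Kfk$, with $k_1(0)=k_2'(0)=1$ and $k_1'(0)=k_2(0)=0$. The limit is $k(x)=k_2(y)k_1(x)-k_1(y)k_2(x)$, so
\begin{equation}
t\,U(0)\longrightarrow e^{V(0)}\,\frac{k_1(y)}{k_2(y)}\quad\text{in probability}.
\end{equation}
We have $U(0)\le\PP_\omega(T>ty)+u(0)$, where $u$ is taken at $\lambda=(1+\sup f)/t^2$. By Eqs.~\eqref{eq:UI} and \eqref{eq:L1}, the convergence therefore holds in $L^1$. Since $(k_1/k_2)'=-1/k_2^2$, we obtain, for $0<y_1<y_2$,
\begin{equation}\label{eq:functional}
t\,\E[e^{-\mu_t(f)};\,y_1<T/t\le y_2]\longrightarrow\int_{y_1}^{y_2}\frac{\dd y}{k_2(y)^2}.
\end{equation}
The Cameron--Martin formula for the four-dimensional bridge \cite[Ch.~XI]{RevuzYor} reads
\begin{equation}
\E\Big[\exp\Big(-\frac K2\int_0^yf\,|B_y|^2\,\dd x\Big)\Big]=\Big(\frac{y}{k_2(y)}\Big)^2 .
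\end{equation}
Let $\mathbf n$ be the measure on pairs $(y,\mu)$ under which $y$ has density $y^{-2}$ on $(0,\infty)$ and, given $y$, $\mu=\frac K2|B_y|^2\dd x$. The limit in Eq.~\eqref{eq:functional} is $\mathbf n[e^{-\mu(f)};y_1<y\le y_2]$. For random measures on a compact interval, convergence of Laplace functionals implies convergence in distribution \cite{Kallenberg}. Since the bins $(y_1,y_2]$ are arbitrary and $t\,\PP(T>ty)\to1/y$, the law of $(T/t,\mu_t)$, multiplied by $t$, converges weakly to $\mathbf n$ on each set $\{y>y_1\}$. The case $y_1=1$ is (a).

(b) Let $f\ge0$ be continuous with compact support. The ergodic theorem in $L^2$ gives
\begin{equation}
t\,\E[\mu_t(f)]=\E\Big[e^{V(0)}\int f(x)e^{-V(tx)}\dd x\Big]\longrightarrow K\int f\,\dd x .
\end{equation}
This limit equals $\mathbf n[\mu(f)]$, because $\E|B_y(x)|^2=4x(y-x)/y$ and $\int_x^\infty2x(y-x)y^{-3}\dd y=1$.

By (a), $t\,\E[\min(\mu_t(f),R);T>y_1t]$ converges to $\mathbf n[\min(\mu(f),R);y>y_1]$. The latter increases to $K\int f$ as $R\uparrow\infty$ and $y_1\downarrow0$. Subtracting, we find
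\begin{equation}
\lim_{R\to\infty}\limsup_{t\to\infty}\;t\,\E[(\mu_t(f)-R)_+]=0 .
\end{equation}
With $f\ge1$ on $[0,y]$, this shows that $S/t^2$ is asymptotically uniformly integrable given $t<T\le yt$. The observable in (b) is a continuous function of $(T/t,\mu_t)$ and is bounded in modulus by $(S/t^2)\sup|g|$. Its conditional mean therefore converges to its mean under the limit law, which is $2K\int_0^1g(x)x(1-x)\,\dd x$.

(c) If $K=\infty$, then $\E[1/K_t]\to0$ by bounded convergence. Equation~\eqref{eq:fat} gives $\PP(S\le Mt^2,\,T>2t)=o(1/t)$ for every $M$. Now divide by the bound in Theorem~\ref{thm:survival}(a).

\subsection{Restrictions on the exponents}\label{App:Necessity}

Let a critical or subcritical drive have exponents $\tau$ and $\alpha$. For $0<\eta<1$ and $t\ge1$, Eq.~\eqref{eq:thin} with $\lambda=t^{2\eta-2}$ gives
\begin{equation}
\PP(T>t)\le\PP(S>t^{2-2\eta})+4e^{1-t^\eta}.
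\end{equation}
Letting $\eta\to0$ shows that $\alpha-1\ge2(\tau-1)$.

If $\tau>1$, then $\ub(\lambda)\le\lambda^a$ for some $a>0$ and all small $\lambda$. Equation~\eqref{eq:master} with $\lambda=t^{-1/a}$ gives $F(t)=O(\log t)$, and hence $\alpha\ge2$. At criticality, $\alpha\le2$ by Theorem~\ref{thm:survival}(a). This proves the necessity statements of Theorem~\ref{thm:exponents}.

\section{Drives with Prescribed Exponents}\label{App:Constructions}

Both constructions tile the time axis with independent, identically distributed blocks of finite mean length. We use the stationary version of the tiling, which is ergodic.

\subsection{Critical drives}\label{App:Pulses}

A block is a pulse of random height $H$: first $r=1$ for a time $H$, and then $r=-1$ for a time $H$. Thus $r=V'$, where $V\ge0$ is a chain of triangles. This is a temporal version of the random barrier model \cite{Alexander}. We have $\PP(V>h)=\E[(H-h)_+]/\E[H]$. We need three estimates.

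First, $Z$ is nondecreasing and $Z\ge e^X$, so $F(t)\ge\E[\max_{[0,t]}X]$. For small $\eta>0$, the first $\lfloor\eta t\rfloor$ complete pulses after time $0$ lie in $[0,t]$ with probability tending to $1$. Hence
\begin{equation}\label{eq:Flower}
F(t)\ge(1-o(1))\,h_t\qquad\text{if }h_t\to\infty\text{ and }t\,\PP(H>h_t)\to\infty .
\end{equation}

Second, $X(z)\le h+\int_0^t1_{\{V>h\}}$ for $0\le z\le t$, so
\begin{equation}\label{eq:Fupper}
F(t)\le\log(1+t)+h+t\,\PP(V>h)\qquad\text{for all }h>0 .
\end{equation}

Third, Eqs.~\eqref{eq:master} and \eqref{eq:lambda} give $F(1/\ub)\le1+\log(3\ub/\lambda)$ for $\lambda\le1$. Together with $\PP(S>s)\ge\ub(1/s)/512$, this shows that
\begin{equation}\label{eq:Slower}
\liminf_{t\to\infty}\frac{F(t)}{\log t}\ge c\quad\Longrightarrow\quad\PP(S>s)\ge s^{-1/(1+c)+o(1)} .
\end{equation}

\emph{The case $\alpha=2$, $1<\tau\le3/2$.} Let $H$ be exponential with mean $c\ge1$. The potential $V_h=\min(V,h)$ satisfies
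\begin{equation}
\E|r-V_h'|=e^{-h/c},\qquad\kappa(V_h)\le\E[e^{V_h}]\le(1+h)\,e^{h(1-1/c)} .
\end{equation}
Taking $h=\frac{c}{1+c}\log s$ in Theorem~\ref{thm:size} gives $\PP(S>s)\le s^{-1/(1+c)+o(1)}$. Equation~\eqref{eq:Flower} gives $\liminf F(t)/\log t\ge c$, and Eq.~\eqref{eq:Slower} then gives the matching lower bound. So $\tau=1+1/(1+c)$, and $\alpha=2$ by App.~\ref{App:Survival}. Since $(2-\tau)/(\tau-1)=c$, these drives attain the upper bound in Eq.~\eqref{eq:amplitude}.

\emph{The case $\tau=1$, $\alpha=2-\beta$ with $0\le\beta\le1$.} For large $h$, let
\begin{equation}
\PP(H>h)=\begin{cases}e^{-\sqrt h},&\beta=0,\\ h^{-1/\beta},&0<\beta<1,\\ 1/(h\log^2h),&\beta=1.\end{cases}
\end{equation}
In Eq.~\eqref{eq:Flower}, take $h_t=\frac14\log^2t$, $t^\beta/\log t$ and $t/\log^3t$, respectively. In Eq.~\eqref{eq:Fupper}, take $h=\log^3t$ and $h=t^\beta$ in the first two cases, and use $F(t)\le t$ in the third. In every case, $F(t)=t^{\beta+o(1)}$ and $F(t)/\log t\to\infty$. Equation~\eqref{eq:Slower} gives $\tau=1$. For every $\eta>0$, monotonicity of the tail gives
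\begin{equation}
\frac{F(t^{1+\eta})-F(t)}{t^{1+\eta}}\le\PP(T>t)\le\frac{F(t)}{t}.
\end{equation}
This yields $\alpha=2-\beta$ for $\beta>0$. For $\beta=0$, the lower bound comes from Theorem~\ref{thm:survival}(a).

\subsection{Subcritical drives}

It remains to realise $b=\alpha-1>1$ together with any $\tau-1\in[0,b/2]$. A block has a label $\ell\ge e$ with $\PP(\ell>x)=(x/e)^{-b}$. It consists of three phases:
\begin{itemize}
\item a growth phase, $r=-1$, of length $h(\ell)$;
\item a flat phase, $r=0$, of length $\ell$;
\item a decay phase, $r=1$, of length $h(\ell)+\ell$.
\end{itemize}
The drive is subcritical, and the block length is comparable to $\ell$. We take either $h(\ell)=\gamma\log\ell$ with $\gamma\ge1$, or $h(\ell)=\log^2\ell$. We show that $\alpha=1+b$ in both cases, that $\tau=1+b/(1+\gamma)$ in the first, and that $\tau=1$ in the second. Below, $t$ is large, and $c$ and $C$ are positive constants that may change from line to line.

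\emph{Lower bounds.} With probability at least $ct^{-b}$, a block with $\ell\ge t$ begins in $[-1,0]$. Its growth phase ends at a time $z_0\in[h-1,h]$, where $e^h\ge\ell\ge t$. For $z\in[z_0,z_0+t]$, Eq.~\eqref{eq:Z} gives $Z(z)\le1+te^{1-h}\le4$. Hence $\PP(T>t)\ge ct^{-b}$.

For such $z$, the conditional geometric law of $N(z)$ has mean at least $e^{h-1}$. A geometric variable on $\{1,2,\dots\}$ is at least half its mean with probability at least $1/2$. Thus $\PP_\omega(N(z)\ge e^{h-1}/2)\ge1/8$. With probability at least $1/16$, this inequality for $N(z)$ then holds on at least $1/16$ of the interval. Therefore
\begin{equation}\label{eq:sublower}
\PP\big(S>c\,t\,e^{h(t)}\big)\ge ct^{-b}.
\end{equation}
For $h=\log^2\ell$, this already shows that $\tau=1$.

\emph{Upper bound on the duration.} Let $t_1=\log^2t$, and let $y$ be the first block end after $t_1$. From any time to the end of the current block, $X$ increases by at least a fixed fraction of the elapsed time. Hence $X(y)\ge cy$, and
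\begin{equation}\label{eq:y}
\PP_\omega(T>y)\le e^{-X(y)}\le e^{-c\log^2t}.
\end{equation}
Choose $c_1\in(0,1)$ so that every block of length at least $t/2$ has $\ell\ge c_1t$. Let $E$ be the event that the growth phase of some block with $\ell\ge c_1t$ meets $[0,t_1]$. Counting such blocks gives
\begin{equation}\label{eq:E}
\PP(E)\le C\,\E[h(\ell)+t_1;\ \ell\ge c_1t]=t^{-b+o(1)} .
\end{equation}
Suppose that $E$ fails and $y\ge t$. The block ending at $y$ covers $[t_1,t]$, so its growth phase ended before time $0$. Then $r\ge0$ on $[0,t]$, and $\PP_\omega(T>t)\le1/(1+t)$. Moreover, time $0$ lies in a block of length at least $t$, which has probability at most $Ct^{1-b}$. Together with Eqs.~\eqref{eq:y} and \eqref{eq:E}, this gives $\PP(T>t)\le t^{-b+o(1)}$.

\emph{Upper bound on the size, for $h=\gamma\log\ell$.} Suppose that $E$ fails. Every growth phase that meets $[0,y)$ also meets $[0,t_1]$. It therefore lasts at most $\gamma\log t$ and is over by $t_2=t_1+\gamma\log t$. At each block end, $X$ is at its running maximum. For $0\le a\le z\le y$, we thus have $X(a)-X(z)\le\gamma\log t$, and $X(a)\le X(z)$ if $a\ge t_2$. For $z\le\min(y,t)$, the mean of $N(z)$ given survival is
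\begin{equation}
1+\int_0^ze^{X(a)-X(z)}\dd a\le1+t_2t^\gamma+t=:M=t^{\gamma+o(1)} .
\end{equation}
The geometric law gives $\E_\omega[N(z)^n]\le n!\,M^n$. By Minkowski's inequality, the $n$-th moment of $\int_0^{\min(y,t)}N\,\dd z$ is at most $n!\,(tM)^n$. For each $\eta>0$, the probability that this integral exceeds $t^{1+\gamma+\eta}$ therefore decays faster than any power of $t$. The integral equals $S$ when $T\le\min(y,t)$. Using Eqs.~\eqref{eq:y} and \eqref{eq:E} and the bound on the duration, we conclude that
\begin{equation}
\PP(S>t^{1+\gamma+\eta})\le t^{-b+o(1)} .
\end{equation}
With Eq.~\eqref{eq:sublower}, this gives $\tau=1+b/(1+\gamma)$ and completes the proof of Theorem~\ref{thm:exponents}.

\section{Networks}\label{App:Networks}

Constants in this appendix depend only on $d$, $c_0$ and $C_0$. By (N1) and (N2), a particle of any type has a descendant of any prescribed type one time unit later with probability at least $c$. The mean matrices over unit time intervals therefore have entries in $[c,C]$.

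By Birkhoff's theorem, such matrices contract Hilbert's projective metric by a uniform factor below $1$ \cite{Seneta}. The normalised mean population at time $t$ thus has a limit $p(t)$ as the seeding time tends to $-\infty$. This limit is stationary, has entries bounded below, and solves Eq.~\eqref{eq:p}.

Fix a final time $b$. For an avalanche seeded with type $i$ at time $z\le b$, let $v_i(z)$ be one of the following:
\begin{itemize}
\item the probability of being alive at time $b$, in which case we set $\lambda=0$;
\item $\E_\omega[1-\exp(-\lambda\int_z^bN)]$, where $0<\lambda\le1$ and $N$ counts all types.
\end{itemize}
Conditioning on the first event gives
\begin{equation}
-v'=\lambda(\mathbf 1-v)+Gv-\Psi(v),\qquad\Psi_i(v)=\sum_kw_{ik}\Big(\prod_j(1-v_j)^{k_j}-1+k\cdot v\Big).
\end{equation}
The bracket equals $\E[(\xi-1)_+]$, where $\xi$ is a sum of independent Bernoulli variables, $k_j$ of which have parameter $v_j$. It is at most $|k|^2(\max_jv_j)^2$, and it is at least $(\min_jv_j)^2$ if $|k|\ge2$.

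The components of $v$ are comparable. For $z\le b-1$, a first-moment bound gives
\begin{equation}
v_i(z)\le C\big(\lambda+\max_jv_j(z+1)\big).
\end{equation}
Conversely, $v_i(z)\ge c\max_jv_j(z+1)$ by the bound on descendants. Also $v_i(z)\ge c\lambda$, because the seed persists for one time unit with probability at least $c$. For $b-1<z<b$, all components are of order $1$ in the first case and of order $\lambda(b-z)$ in the second.

Put $Y=p\,v$, so that $Y\asymp v_i$ for every $i$. By Eq.~\eqref{eq:p}, (N1) and (N3),
\begin{equation}\label{eq:scalar}
-Y'=\lambda(1-Y)-rY-Q(z)\,Y^2,\qquad1/C\le Q(z)\le C ,
\end{equation}
for some $C\ge1$. The corresponding quantity $\widetilde Y$ for the binary process with drive $r$ solves this equation with $Q=1$ and the same value at $b$. Backwards in time, $C\widetilde Y$ is a supersolution of Eq.~\eqref{eq:scalar} and $\widetilde Y/C$ is a subsolution. Hence $\widetilde Y/C\le Y\le C\widetilde Y$.

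In the first case, averaging over the rates proves the claim about $\PP(T>t)$. In the second, letting $b\to\infty$ and using Eq.~\eqref{eq:Laplace} gives $\E[1-e^{-\lambda S}]\asymp\Phi(1/\lambda)$ for the network. Inequality \eqref{eq:tail} holds for any nonnegative random variable, so the last step of App.~\ref{App:Variational}, with a larger $M$, gives $\PP(S>s)\asymp\Phi(s)$. The remaining claims of Theorem~\ref{thm:network} follow from Theorems~\ref{thm:size}, \ref{thm:K} and \ref{thm:exponents}.

\begin{thebibliography}{99}
\bibitem{BeggsPlenz} J.~M. Beggs and D. Plenz, J. Neurosci. \textbf{23}, 11167 (2003).
\bibitem{Harris} T.~E. Harris, \emph{The Theory of Branching Processes} (Springer, Berlin, 1963).
\bibitem{GarciaMillan} R. Garcia-Millan, J. Pausch, B. Walter, and G. Pruessner, Phys. Rev. E \textbf{98}, 062107 (2018).
\bibitem{Miller} S.~R. Miller, S. Yu, and D. Plenz, Sci. Rep. \textbf{9}, 16403 (2019).
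\bibitem{Pausch} J. Pausch, R. Garcia-Millan, and G. Pruessner, \emph{Time-dependent branching processes: a model of oscillating neuronal avalanches}, arXiv:2003.03302.
\bibitem{AthreyaKarlin} K.~B. Athreya and S. Karlin, Ann. Math. Statist. \textbf{42}, 1499 (1971).
\bibitem{Tanny} D. Tanny, Ann. Probab. \textbf{5}, 100 (1977).
\bibitem{Kersting} G. Kersting, J. Appl. Probab. \textbf{57}, 196 (2020).
\bibitem{AGKV} V.~I. Afanasyev, J. Geiger, G. Kersting, and V.~A. Vatutin, Ann. Probab. \textbf{33}, 645 (2005).
\bibitem{KerstingVatutin} G. Kersting and V. Vatutin, \emph{Discrete Time Branching Processes in Random Environment} (Wiley, 2017).
\bibitem{ADGP} F. Aurzada, A. Devulder, N. Guillotin-Plantard, and F. P\`ene, \emph{Random walks and branching processes in correlated Gaussian environment}, arXiv:1607.00999.
\bibitem{CKM} G. Conchon-Kerjan, D. Kious, and C. Mailler, \emph{Scaling limit of critical random trees in random environment}, arXiv:2209.11130.
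\bibitem{VojtaDickman} T. Vojta and R. Dickman, Phys. Rev. E \textbf{93}, 032143 (2016).
\bibitem{Aperiodic} A.~Y.~O. Fernandes, J.~A. Hoyos, and A.~P. Vieira, \emph{Contact process with aperiodic temporal disorder}, arXiv:2303.00683.
\bibitem{VojtaHoyos} T. Vojta and J.~A. Hoyos, Europhys. Lett. \textbf{112}, 30002 (2015).
\bibitem{LifsonJackson} S. Lifson and J.~L. Jackson, J. Chem. Phys. \textbf{36}, 2410 (1962).
\bibitem{DolgopyatGoldsheid} D. Dolgopyat and I. Goldsheid, Ann. Probab. \textbf{47}, 2494 (2019).
\bibitem{Alexander} S. Alexander, J. Bernasconi, W.~R. Schneider, and R. Orbach, Rev. Mod. Phys. \textbf{53}, 175 (1981).
\bibitem{Castillo} H.~E. Castillo and P. Le Doussal, Phys. Rev. Lett. \textbf{86}, 4859 (2001).
\bibitem{DFS} D. Dolgopyat, B. Fayad, and M. Saprykina, \emph{Erratic behavior for 1-dimensional random walks in a Liouville quasi-periodic environment}, arXiv:1901.10709.
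\bibitem{Friedman} N. Friedman \emph{et al.}, Phys. Rev. Lett. \textbf{108}, 208102 (2012).
\bibitem{Fontenele} A.~J. Fontenele \emph{et al.}, Phys. Rev. Lett. \textbf{122}, 208101 (2019).
\bibitem{Carvalho} T.~T.~A. Carvalho \emph{et al.}, Front. Neural Circuits \textbf{14}, 576727 (2021).
\bibitem{Bouchaud} J.-P. Bouchaud, A. Comtet, A. Georges, and P. Le Doussal, Ann. Phys. (N.Y.) \textbf{201}, 285 (1990).
\bibitem{Molchan} G.~M. Molchan, Commun. Math. Phys. \textbf{205}, 97 (1999).
\bibitem{Kendall} D.~G. Kendall, Ann. Math. Statist. \textbf{19}, 1 (1948).
\bibitem{Carne} T.~K. Carne, Bull. Sci. Math. \textbf{109}, 399 (1985).
\bibitem{AddarioBerry} L. Addario-Berry, Probab. Theory Relat. Fields \textbf{173}, 1 (2019).
\bibitem{Schmidt} K. Schmidt, \emph{Cocycles on Ergodic Transformation Groups} (Macmillan, Delhi, 1977).
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels, \emph{Regular Variation} (Cambridge University Press, 1987), Corollary 8.1.7.
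\bibitem{RevuzYor} D. Revuz and M. Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed. (Springer, Berlin, 1999).
\bibitem{Kallenberg} O. Kallenberg, \emph{Random Measures, Theory and Applications} (Springer, Cham, 2017), Ch.~4.
\bibitem{Seneta} E. Seneta, \emph{Non-negative Matrices and Markov Chains}, 2nd ed. (Springer, New York, 1981), Ch.~3.
\end{thebibliography}

\end{document}
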